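# Exact level-counting statistics of a long finite-channel white-noise wire: from Darboux invariance to finite matrix integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint statistics, as the length $L\to\infty$, of the level counts $\mathcal N_L(E_1),\dots,\mathcal N_L(E_m)$ of the $N$-channel Schrödinger operator with isotropic Gaussian white noise. The results hold for every fixed $N$, any disorder strength $T>0$, the classes $\beta=1,2,4$, and any constant matrix of channel thresholds. A Darboux transformation that preserves the noise expresses the Riccati matrices at finitely many complex energies through independent matrices with explicit densities. The scaled cumulant generating function of the counts is real analytic, and each of its Taylor coefficients at the origin is the real-energy limit of an explicit finite-dimensional integral. The first coefficient is the known Kontsevich-integral formula for the integrated density of states $\nu$. We obtain the second in closed form. For a narrow energy window of width $\omega$, it gives the number variance per unit length $\rho\omega-(4\nu\rho/T)\,\omega^2\log(1/\omega)+O(\omega^2)$, where $\rho=\nu'$.

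---

For one channel, the mean spectral properties of the white-noise Schrödinger operator go back to Frisch and Lloyd [1] and Halperin [2]. The integrated density of states (IDOS) and the Lyapunov exponent are both read off from the logarithmic derivative of an Airy function.

The multichannel problem was solved only recently. Fyodorov and Le Doussal [3] showed by fermionization that, in the unitary class, the Airy function becomes a Hankel determinant, or equivalently a Kontsevich matrix integral [4]. Fyodorov [5] found the stationary law of the Riccati matrix at one complex energy and extended the formula to $\beta=1,4$. The uniqueness of that law and a contour deformation are argued there at a physical level of rigour, and Appendix E3 of [5] takes up unequal channel thresholds. Grabsch [6] computed the individual Lyapunov exponents for $\beta=2$.

These spectral formulas concern mean rates at a single energy. Less is known about fluctuations. For $N=1$ and one energy, the level count is a renewal process [7], and fluctuations of the growth rate were studied in [8,9]. Correlations between energies have been obtained for one weakly disordered channel [10], and for infinitely many channels within the nonlinear sigma model [11]. The latter exhibits the logarithmic level repulsion suggested by Mott's hybridization argument [12]. For finite $N>1$, the last section of the Supplemental Material of [3] formulates the generating function of the count at one energy. It notes that the renewal property is lost, and only the first derivative is evaluated.

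Here we obtain all derivatives of this generating function, jointly at any finite number of energies, for $\beta=1,2,4$ and arbitrary constant thresholds. We also prove a large deviation principle, a central limit theorem with explicit covariance, and the logarithmic repulsion with its exact coefficient.

Several ingredients have earlier sources. The one-energy law (9) is Fyodorov's [5]. The substitution (5) is Adler's map for the dressing chain [13]. Lemma 1 is an output theorem of the type studied by O'Connell and Yor [14]. It is related to the invariance of white noise under KdV [15] and to independence-preserving integrable maps [16]. Replacing a Hamiltonian by a commuting integral operator is the idea of Baxter's $Q$-operator, as used by Pasquier and Gaudin [17]. Our argument for contour averages follows the usual justification of the complex Langevin method [18].

Let $\mathcal V$ be the space of real symmetric, complex Hermitian or quaternion self-dual $N\times N$ matrices, for $\beta=1,2,4$ respectively. For $\beta=4$ we use the $2N\times2N$ complex representation and halve traces, log-determinants and multiplicities. Gradients and dot products refer to the bilinear form $\operatorname{Tr}PQ$. Fix $A\in\mathcal V$ and consider

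$$
\mathcal H_L=-\partial_x^2+A+W(x),\qquad \psi(0)=\psi(L)=0 . \tag{1}
$$

Here $W=B'$, and $B$ is Brownian motion in $\mathcal V$ with $\mathbb E[\operatorname{Tr}PB(x)]^2=2T|x|\operatorname{Tr}P^2$. The model of [3] is $\beta=2$, $A=0$. We write $\mathcal N_L(E)$ for the number of eigenvalues below $E$.

If $Y''=(A+W-z)Y$, the Riccati matrix $Z=Y'Y^{-1}$ satisfies

$$
Z'=A-z-Z^2+W . \tag{2}
$$

We need three standard facts, proved in Sec. I of the Supplemental Material. For $\operatorname{Im}z\ge0$ this flow preserves $\mathbb D=\{Z\in\mathcal V+i\mathcal V:\operatorname{Im}Z<0\}$. For $\operatorname{Im}z>0$ it forgets its initial value and has a unique stationary solution $Z_z(x)$. Finally, the phase

$$
\Theta_L(z)=\int_0^L y(Z(x))\,dx,\qquad y(Z)=-\frac1\pi\operatorname{Im}\operatorname{Tr}Z, \tag{3}
$$

changes by at most $N$ when $Z(0)\in\mathbb D$ is changed, and at real energy it obeys $0\le\Theta_L(E)-\mathcal N_L(E)\le N$.

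Our object is

$$
\Lambda(t;\mathbf z)=\lim_{L\to\infty}\frac1L\log\mathbb E\exp\sum_{j=1}^m t_j\Theta_L(z_j),\qquad t\in\mathbb R^m . \tag{4}
$$

At real energies, $\Theta_L$ may be replaced by $\mathcal N_L$ in this definition. As in [3], the cumulant rates are the derivatives of $\Lambda$ at $t=0$.

The solution rests on a factorization of the dynamics at two energies $z,w$. Parametrize the two Riccati matrices by

$$
Z_1=a,\qquad Z_2=a+(z-w)H^{-1},\qquad H=a+b . \tag{5}
$$

Put $U_z(a)=\operatorname{Tr}[a^3/3+(z-A)a]$, $p_a=\nabla U_z(a)=a^2+z-A$ and $p_b=\nabla U_w(b)$. Then $p_a-p_b=aH+Ha-H^2+z-w$. Substitution shows that the two Riccati equations follow from

$$
a'=-p_a+W,\qquad H'=p_a-p_b, \tag{6}
$$

and are equivalent to (6) when $z\ne w$. In the variables $(a,b)$ the generator is

$$
\begin{aligned}
\mathcal G&=T(\nabla_a-\nabla_b)^2-p_a\cdot\nabla_a+(2p_a-p_b)\cdot\nabla_b\\
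&=(T\nabla_a-p_a)\cdot(\nabla_a-2\nabla_b)+(T\nabla_b-p_b)\cdot\nabla_b .
\end{aligned} \tag{7}
$$

After multiplication by the product weight $e^{-[U_z(a)+U_w(b)]/T}$, both terms in the second line are total derivatives. We use this on two integration domains.

For the first, take $z=u=E+i\eta$ with $\eta>0$, $w=\bar u$ and $Z_2=Z_1^*$. Then

$$
a=\tfrac12H+M-i\eta H^{-1},\qquad b=\tfrac12H-M+i\eta H^{-1}, \tag{8}
$$

where $\xi=(M,H)\in\mathcal V^2$, $H>0$, are global coordinates on $\mathbb D$. The product weight is now positive and defines the probability law

$$
\pi_u(d\xi)\propto\exp\Big\{-\frac1T\operatorname{Tr}\Big[HM^2+\frac{H^3}{12}+(E-A)H+\eta^2H^{-1}\Big]\Big\}\,dM\,dH . \tag{9}
$$

In the coordinates $(X,H)$, with $X=\operatorname{Re}a$, the derivatives dual to $da$ and $db$ are

$$
\nabla_bf=\nabla_Hf-i\eta H^{-1}(\nabla_Xf)H^{-1},\qquad \nabla_af=\nabla_bf+\nabla_Xf .
$$

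They commute and are divergence free, and with them (7) holds on all smooth functions. Since $\operatorname{Tr}(HM^2+\frac12\eta^2H^{-1})\ge\eta\|M\|$, the density (9) decays exponentially in $\|M\|$, $\|H\|$ and $\|H^{-1}\|$. Integration by parts therefore leaves no boundary terms for functions of polynomial growth in these norms.

**Lemma 1.** *Solve (2) at energy $u$, with $\xi(0)\sim\pi_u$ independent of $B$. Then $\widetilde B(x)=B(x)-2[H(x)-H(0)]$, $0\le x\le L$, has the law of $B$. It is independent of $\xi(L)$, and $\xi(L)\sim\pi_u$.*

*Proof.* By (6), the generator of $(\xi,\widetilde B)$ maps a product $f(\xi)g(\widetilde B)$ of smooth compactly supported functions to

$$
g\,\mathcal Gf+Tf\,\nabla^2g+2\big[(T\nabla_a-p_a)f-(T\nabla_b-p_b)f\big]\cdot\nabla g .
$$

Only the middle term survives integration against $\pi_u$. Hence the product of $\pi_u$ and the law of $B(x)$ solves the forward equation.

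The coefficients are smooth and the process does not leave $\mathbb D\times\mathcal V$, so the martingale problem is well posed. For a well-posed problem on a locally compact separable space, with a dense algebra of test functions, the forward equation has a unique probability-valued solution with given initial law [19, Ch. 4, Prop. 9.19]. Thus $(\xi(x),\widetilde B(x))$ has the product law. Applying this on successive intervals, with the Markov property, gives the statement for the whole path. ∎

The potential $\widetilde W=W-2H'$ is a double Darboux transform of $W$. At another energy $z$, with $\operatorname{Im}z>0$, the transformation acts by the following *step* with node $u$ and parameter $\xi$:

$$
\begin{aligned}
\mathsf S_{u,\xi}(z;Z)&=\tfrac12H+M+(E-z)H^{-1}-(z-u)(z-\bar u)\,H^{-1}R^{-1}H^{-1},\\
R&=Z+\tfrac12H-M+(E-z)H^{-1}.
\end{aligned} \tag{10}
$$

We attach to the step the phase $\theta=-\pi^{-1}\operatorname{Im}\operatorname{Tr}\log R\in(0,N)$, using the principal logarithm.

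The step maps $\mathbb D$ into itself. Indeed, $\mathsf S$ is the Schur complement of $R$ in

$$
\begin{pmatrix}\tfrac12H+M+(E-z)H^{-1}&(u-z)H^{-1}\\(\bar u-z)H^{-1}&R\end{pmatrix}.
$$

The imaginary part of this matrix is $-\operatorname{Im}z\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes H^{-1}+\operatorname{diag}(0,\operatorname{Im}Z)$, which is negative definite.

**Lemma 2.** *Fix finitely many energies in the upper half-plane, and an input in $\mathbb D$ for each. Let $\xi\sim\pi_u$ be independent of $B$. Apply the step (10) and the flow (2) over $[0,L]$ to all the inputs. The joint law of the outputs and of the total phases $\theta+\Theta_L$ does not depend on which operation comes first.*

*Proof.* Use the processes of Lemma 1. Let $\widetilde Y$ solve the Schrödinger equation at energy $z$ with noise $\widetilde W$, with $\widetilde Y(0)=I$ and $\widetilde Y'(0)$ equal to the input. Set

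$$
Y_1=\widetilde Y'+b\widetilde Y,\qquad Y=HY_1+(\bar u-z)\widetilde Y .
$$

Equation (6) gives, in turn,

$$
Y_1'=bY_1+(\bar u-z)\widetilde Y,\qquad Y'=aY+(u-z)Y_1,\qquad Y''=(A+W-z)Y .
$$

These identities are checked for smooth $B$ and extend to continuous $B$ by approximation.

Put $\widetilde Z=\widetilde Y'\widetilde Y^{-1}$. Inserting (8) gives, at every $x$,

$$
Y=HR\,\widetilde Y,\qquad Y'Y^{-1}=\mathsf S_{u,\xi(x)}(z;\widetilde Z(x)).
$$

So the step $\xi(0)$ followed by the flow with noise $B$ equals the flow with noise $\widetilde B$ followed by the step $\xi(L)$. The argument of $\det Y=\det H\det R\det\widetilde Y$ gives $\theta(0)+\Theta_L=\widetilde\Theta_L+\theta(L)$. By Lemma 1, the pairs $(\xi(0),B)$ and $(\xi(L),\widetilde B)$ have the same law. ∎

The step is useful because it *erases its input at its own node*: $\mathsf S_{u,\xi}(u;Z)=a$ for every $Z$.

Fix $z_1,\dots,z_m$ in the upper half-plane. A *round* with parameters $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$ applies the steps $(z_m,\xi_m),\dots,(z_1,\xi_1)$, in this order, to $m$ matrices, the $j$th at energy $z_j$. Its output is independent of its input. It is the terminating continued fraction

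$$
\mathsf Z_j(\boldsymbol\xi)=\mathsf S_{z_1,\xi_1}\Big(z_j;\ \cdots\ \mathsf S_{z_{j-1},\xi_{j-1}}(z_j;a_j)\cdots\Big), \tag{11}
$$

where $a_j$ is given by (8) for $(z_j,\xi_j)$. Let $\Pi=\pi_{z_1}\otimes\dots\otimes\pi_{z_m}$.

**Theorem 1.** *For $\operatorname{Im}z_j>0$, the stationary matrices $(Z_{z_1},\dots,Z_{z_m})$ have the joint law of $\mathsf Z(\boldsymbol\xi)$ with $\boldsymbol\xi\sim\Pi$.*

*Proof.* By Lemma 2, a round followed by the flow has the same output law as the flow followed by a round. The latter law is that of $\mathsf Z(\boldsymbol\xi)$. It is therefore stationary, and the stationary law is unique. ∎

The same commutation transfers the counting problem to a sequence of independent rounds. Consider a round with input $\mathsf Z(\boldsymbol\xi)$ and parameters $\boldsymbol\xi'$. Let $\vartheta_j(\boldsymbol\xi,\boldsymbol\xi')\in(0,mN)$ be the sum of the $m$ phases collected at energy $z_j$. Write $|t|=\sum_j|t_j|$.

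**Theorem 2.** *The limit (4) exists whenever all $\operatorname{Im}z_j\ge0$.*

*(i) Let all $\operatorname{Im}z_j>0$. Let $v_t$ be the unique positive eigenfunction, normalized by $\int v_t\,d\Pi=1$, of*

$$
(\mathcal T_tv)(\boldsymbol\xi')=\int v(\boldsymbol\xi)\,e^{t\cdot\vartheta(\boldsymbol\xi,\boldsymbol\xi')}\,\Pi(d\boldsymbol\xi).
$$

*Then, for every $t\in\mathbb R^m$,*

$$
\Lambda(t;\mathbf z)=\sum_jt_j\int y(\mathsf Z_j(\boldsymbol\xi))\,v_t(\boldsymbol\xi)\,\Pi(d\boldsymbol\xi). \tag{12}
$$

*(ii) For the same energies, a cumulant rate of order $n$ involves only $n$ rounds. Take $\boldsymbol\xi^1,\dots,\boldsymbol\xi^n$ independent with law $\Pi$, and put $D_j=\sum_{k=1}^{n-1}\vartheta_j(\boldsymbol\xi^k,\boldsymbol\xi^{k+1})$. With $\kappa$ denoting a joint cumulant,*

$$
\partial_{t_{j_1}}\cdots\partial_{t_{j_n}}\Lambda(0;\mathbf z)=\sum_{s=1}^n\kappa\Big(y\big(\mathsf Z_{j_s}(\boldsymbol\xi^n)\big),\ (D_{j_i})_{i\ne s}\Big). \tag{13}
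$$

*(iii) For real energies $\mathbf E$, the function $\Lambda(\,\cdot\,;\mathbf E)$ is real analytic on $\mathbb R^m$. It and all its $t$-derivatives are the limits of those at $z_j=E_j+i\eta$ as $\eta\downarrow0$. For every $L>0$,*

$$
\Big|\log\mathbb E\,e^{\sum_jt_j\mathcal N_L(E_j)}-L\Lambda(t;\mathbf E)\Big|\le2N|t| . \tag{14}
$$

*The vector $(\mathcal N_L(E_j)/L)_j$ obeys a large deviation principle at speed $L$, with rate the Legendre transform of $\Lambda$.*

The proof is in End Matter B. Formula (13) contains no unknown function. It consists of finite-dimensional integrals of rational functions and their arguments against the densities (9).

The first two cumulants simplify further on the second integration domain. This is the matrix contour $\mathcal C$ of normal matrices whose eigenvalues lie on a path from $e^{-2\pi i/3}\infty$ to $+\infty$ in the lower half-plane (Sec. II). Define the Kontsevich integral with matrix source $S$, and its logarithmic derivative, by

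$$
\mathcal Z(S)=\int_{\mathcal C}e^{-\operatorname{Tr}(a^3/3-Sa)/T}\,da,\qquad \Xi(z)=-T\,\partial_z\log\mathcal Z(A-z). \tag{15}
$$

**Proposition 1.** *$\mathcal Z(A-z)\ne0$ for $\operatorname{Im}z\ge0$. For real $E$, the sum $\Gamma$ of the $N$ largest Lyapunov exponents and the IDOS $\nu=\lim\mathcal N_L/L$ satisfy $\Gamma(E)-i\pi\nu(E)=\Xi(E)$.*

This is the formula of [3,5]. We claim only the proof, given in End Matter A. For $\beta=2$, the Harish-Chandra–Itzykson–Zuber formula gives

$$
\mathcal Z(A-z)\propto\frac{\det[(\mathrm{Ai}-i\,\mathrm{Bi})^{(k-1)}(s_j)]}{\prod_{i<j}(s_j-s_i)},
$$

where the $s_j$ are the eigenvalues of $(A-z)/T^{2/3}$. At $A=0$ this is the Hankel determinant of [3].

The covariance is governed by the mean of $\log\det(a+b)$ under the product weight, on each of the two domains. For $\operatorname{Im}z,\operatorname{Im}w\ge0$, put

$$
F_+(z,w)=\frac{\iint_{\mathcal C\times\mathcal C}\operatorname{Tr}\log(a+b)\,e^{-[U_z(a)+U_w(b)]/T}\,da\,db}{\mathcal Z(A-z)\,\mathcal Z(A-w)} . \tag{16}
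$$

On the first domain, put $F_-(E+i\eta,E-i\eta)=\int\log\det H\,d\pi_{E+i\eta}$. Integrating out $M$ and the eigenvectors of $H$ gives $F_-=\partial_s\log\mathcal I_s|_{s=0}$, where

$$
\mathcal I_s(E,\eta)=\int\limits_{0<h_1<\dots<h_N}\Omega_A(h)\prod_{i<j}\frac{(h_j-h_i)^\beta}{(h_i+h_j)^{\beta/2}}\prod_i h_i^{s-\frac12}\,e^{-(h_i^3/12+Eh_i+\eta^2/h_i)/T}\,dh_i . \tag{17}
$$

Here $\Omega_A(h)$ is the Haar average of $e^{\operatorname{Tr}AH/T}$ over the eigenvectors, so $\Omega_0=1$. Rotating the $h$-paths near the origin continues $F_-(z,w)$ to $\operatorname{Im}z\ge0\ge\operatorname{Im}w$, with $E=(z+w)/2$ and $\eta=(z-w)/2i$ (Sec. III).

**Theorem 3.** *Put $Z_{\bar z}=Z_z^*$, and let covariances be bilinear. For $\operatorname{Im}z>0$ and $\pm\operatorname{Im}w>0$,*

$$
C_\pm(z,w):=\lim_{L\to\infty}\frac1L\operatorname{Cov}\Big(\int_0^L\operatorname{Tr}Z_z\,dx,\int_0^L\operatorname{Tr}Z_w\,dx\Big)=-T(\partial_z+\partial_w)F_\pm(z,w). \tag{18}
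$$

*For real $E_1,\dots,E_m$, the variables $[\mathcal N_L(E_j)-L\nu(E_j)]/\sqrt L$ converge jointly, with all moments, to a centred Gaussian vector with covariance*

$$
\Sigma(E_1,E_2)=\frac{T}{2\pi^2}\,\frac{d}{d\epsilon}\operatorname{Re}\,(F_+-F_-)(E_1+\epsilon,E_2+\epsilon)\Big|_{\epsilon=0}. \tag{19}
$$

The proof is in End Matter C. As $E_1-E_2\to0$, the singular part of (19) comes from a single eigenvalue $h_i$ approaching zero. Its contribution is evaluated in Sec. III.

**Corollary.** *Let $\rho=\nu'$. For fixed $N,\beta,T,A$ and real $E$, as $\omega\downarrow0$,*

$$
\lim_{L\to\infty}\frac1L\operatorname{Var}\big[\mathcal N_L(E+\tfrac\omega2)-\mathcal N_L(E-\tfrac\omega2)\big]=\rho(E)\,\omega-\frac{4\nu(E)\rho(E)}{T}\,\omega^2\log\frac1\omega+O(\omega^2). \tag{20}
$$

The first term is Poissonian and the second is level repulsion. For $\beta=2$ and $A=0$, Grabsch [6] found that the smallest positive Lyapunov exponent is $\gamma_N=T\rho/2\nu$. The second term then reads $-(\rho\omega)^2\cdot2\gamma_N^{-1}\log(1/\omega)$. This is the value expected if two levels in the window cannot be localized within a distance $\gamma_N^{-1}\log(1/\omega)$ of each other, as in Mott's picture. The proof does not use this comparison.

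In summary, the exact solvability of the finite-channel wire extends from the mean density of states to its joint counting statistics at several energies. All asymptotic statements take $L\to\infty$ first, at fixed $N$. Beyond second order, we compute the Taylor coefficients of $\Lambda$, and we have not shown that the finite-$L$ cumulants divided by $L$ converge to them. The behaviour of (19) in the large-$N$ Painlevé window of [3] remains open.

## End Matter

*A. Contour averages and the mean.*— Let $\operatorname{Im}z,\operatorname{Im}w>0$. Let $f$ be holomorphic on $\mathbb D$, respectively $\mathbb D^2$, and bounded by a polynomial in the matrix norms. We claim that

$$
\int_{\mathcal C}f(a)\,e^{-U_z(a)/T}da=\mathcal Z(A-z)\,\mathbb Ef(Z_z), \tag{21}
$$

$$
\iint_{\mathcal C\times\mathcal C}f\big(a,a+(z-w)(a+b)^{-1}\big)\,e^{-[U_z(a)+U_w(b)]/T}da\,db=\mathcal Z(A-z)\mathcal Z(A-w)\,\mathbb Ef(Z_z,Z_w). \tag{22}
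$$

The contour lies in $\{\operatorname{Im}a\le-c\}$, where $c\ge1$ is arbitrary. Since $\|(a+b)^{-1}\|\le1/(2c)$, we can choose $c$ so large that both arguments of $f$ have imaginary part at most $-1$.

Suppose first that $f$ is bounded. Let $f_x$ be the expectation of $f$ after the flow has run for a length $x$, as a function of the initial matrices. The flow acts by Möbius maps, so $f_x$ is holomorphic and bounded by $\sup|f|$. Its derivatives are therefore continuous in $x$, and Cauchy's estimates bound them uniformly where the imaginary parts are at most $-1$. By the Markov property and Itô's formula, $f_x$ solves the backward equation.

Replace $f$ by $f_x$ on the left of (22). The $x$-derivative inserts $\mathcal G$, so it vanishes by (7) and Stokes' theorem. As $x\to\infty$, $f_x$ tends pointwise to $\mathbb Ef(Z_z,Z_w)$, which proves (22). The same argument proves (21), with the generator

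$$
\mathcal L_z^a=(T\nabla_a-p_a)\cdot\nabla_a .
$$

For general $f$, multiply by $\prod_j\det(1+i\epsilon Z_j)^{-k}$ with $k$ large. On $\mathbb D$, all singular values of $1+i\epsilon Z_j$ are at least one, so the product is bounded and is dominated by $|f|$. Since (9) has all moments, we may let $\epsilon\downarrow0$.

Now take $f=e^{-i\operatorname{Tr}QZ}$ in (21), with $Q\in\mathcal V$ and $Q\ge0$. This gives

$$
|\mathcal Z(A-z-iTQ)|\le|\mathcal Z(A-z)|,
$$

which extends by continuity to $\operatorname{Im}z\ge0$. If the right side vanished, the entire function $\mathcal Z$ would vanish identically, contrary to Sec. II. So $\Xi$ is holomorphic near the closed upper half-plane. Equation (21) also gives $\mathbb E\operatorname{Tr}Z_z=\Xi(z)$.

Let $\ell=\operatorname{Tr}\log(a+b)$. Then $\nabla_a\ell=\nabla_b\ell=H^{-1}$ and $\operatorname{Tr}[(a^2-b^2)H^{-1}]=\operatorname{Tr}(a-b)$, so

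$$
(\mathcal L_z^a-\mathcal L_w^b)\,\ell=\operatorname{Tr}b-\operatorname{Tr}\big[a+(z-w)H^{-1}\big]. \tag{23}
$$

For $\operatorname{Im}z\ge0$ and $a\in\mathbb D$, define

$$
\phi_z(a)=\frac1{\mathcal Z(A-z)}\int_{\mathcal C}\operatorname{Tr}\log(a+b)\,e^{-U_z(b)/T}\,db .
$$

Averaging (23) over $b$ at $w=z$ gives $\mathcal L_z^a\phi_z=\Xi(z)-\operatorname{Tr}a$. By Itô's formula,

$$
\int_0^L\operatorname{Tr}Z\,dx+\phi_z(Z(L))-\phi_z(Z(0))=L\,\Xi(z)+\int_0^L\nabla\phi_z(Z)\cdot dB . \tag{24}
$$

Both $\nabla\phi_z(a)$ and $\phi_z(a)-\operatorname{Tr}\log(a-i)$ are bounded on $\mathbb D$, locally uniformly in $z$. Indeed, $\|(a+b)^{-1}\|\le1$, and both $(a+b)(a-i)^{-1}$ and its inverse have norm at most $2+\|b\|$.

The imaginary part of (24) therefore reads

$$
\Theta_L(z)=-\frac L\pi\operatorname{Im}\Xi(z)+O(1)+\text{a martingale with bracket }O(L). \tag{25}
$$

The bounds are deterministic, uniform in $Z(0)$, and locally uniform in $\operatorname{Im}z\ge0$. In particular, $\mathcal N_L(E)/L\to-\operatorname{Im}\Xi(E)/\pi$ almost surely.

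For the real part, take $z=E$, $Y(0)=I$ and $Y'(0)=-iI$. Equation (24) gives $L^{-1}\log|\det(Y'-iY)(L)|\to\operatorname{Re}\Xi(E)$. In the coordinates $(\psi\pm i\psi')/\sqrt2$, the transfer matrix is pseudo-unitary, with upper left block $\frac i2(Y'-iY)$. If its singular values are $e^{\pm x_j}$, those of this block are $\cosh x_j$. The limit is thus $\Gamma(E)$, which proves Proposition 1.

*B. From independent rounds to the generating function.*— Let $\lambda_L=\log\mathbb Ee^{t\cdot\Theta_L}$, with all matrices started at $-iI$. By (25), $\lambda_L$ is finite, locally bounded in $L$, and continuous in $\mathbf z$ up to the real axis.

Changing the initial matrices changes $t\cdot\Theta_L$ by at most $N|t|$. The Markov property therefore gives $|\lambda_{L+L'}-\lambda_L-\lambda_{L'}|\le N|t|$. By Fekete's lemma, the limit (4) exists and

$$
|\lambda_L-L\Lambda|\le N|t| . \tag{26}
$$

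Hence $\Lambda$ is continuous in $\mathbf z$ up to the real axis, and (14) holds.

Now let all $\operatorname{Im}z_j>0$. The kernel of $\mathcal T_t$ lies between $e^{-mN|t|}$ and $e^{mN|t|}$. By Birkhoff's theorem [20], such an operator has a positive eigenfunction that is unique up to scale. Its normalized powers converge geometrically, in operator norm on bounded functions, to a rank-one projection, with constants depending only on the kernel bounds. By analytic perturbation of this isolated simple eigenvalue, $v_t$ is holomorphic and bounded in a complex neighbourhood of each real $t$. The neighbourhood and the bound do not depend on $\mathbf z$.

Introduce two positive kernels on $\mathbb D^m$. The kernel $\mathsf Q$ describes one round weighted by $e^{t\cdot\vartheta}$, and $\mathsf P_L$ describes the flow weighted by $e^{t\cdot\Theta_L}$. Lemma 2 gives

$$
\mathsf Q\,\mathsf P_L=\mathsf P_L\mathsf Q .
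$$

For any nonzero finite positive measure $\mu$, the measure $\mu\mathsf Q$ is the image under $\mathsf Z$ of $v\,\Pi$, where $v$ is the integral of $e^{t\cdot\vartheta}$ over the input against $\mu$. If $\mu$ is an eigenmeasure of $\mathsf Q$, then $v$ is a positive eigenfunction of $\mathcal T_t$. So, up to scale, the only such eigenmeasure is the image $\mu_t$ of $v_t\Pi$.

By commutation, $\mu_t\mathsf P_L$ is also a finite positive eigenmeasure. Hence $\mu_t\mathsf P_L=c_L\mu_t$, with $c_{L+L'}=c_Lc_{L'}$. Since the limit (4) does not depend on the initial law,

$$
\mu_t\mathsf P_L=e^{L\Lambda}\mu_t . \tag{27}
$$

Start the flow from $\mu_t$ and take expectations in

$$
e^{t\cdot\Theta_L}-1=\int_0^Le^{t\cdot\Theta_x}\sum_jt_j\,y(Z_j(x))\,dx .
$$

Each $y(Z_j)$ is $\mu_t$-integrable, by Theorem 1 and the boundedness of $v_t$. Using (27), we obtain

$$
e^{L\Lambda}-1=\sum_jt_j\,\mu_t\big(y(Z_j)\big)\int_0^Le^{x\Lambda}\,dx .
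$$

This is (12).

At $t=0$, the operator $\mathcal T_0$ is itself the projection onto constants. For small $t$, let $\mathcal P_t$ be the spectral projection of $\mathcal T_t$ onto $v_t$. Both $\mathcal T_t(1-\mathcal P_t)$ and $(1-\mathcal P_t)1$ are $O(|t|)$. Hence $\mathcal T_t^{\,n-1}1$ is a multiple of $v_t$ up to $O(|t|^n)$, and for integrable $f$,

$$
\int f\,v_t\,d\Pi=\frac{\mathbb E\big[f(\boldsymbol\xi^n)\,e^{t\cdot D}\big]}{\mathbb E\,e^{t\cdot D}}+O(|t|^n).
$$

The derivatives of this ratio at zero are the joint cumulants of $f(\boldsymbol\xi^n)$ with the $D_j$. Substitution in (12) proves (13).

Finally, (27) at $L=1$ gives

$$
e^{\Lambda(t;\mathbf z)}=\int v_t(\boldsymbol\xi)\;\mathbb E_{\mathsf Z(\boldsymbol\xi)}e^{t\cdot\Theta_1}\;\Pi(d\boldsymbol\xi).
$$

By (25) and the uniform bound on $v_t$, the right side is holomorphic and bounded in a fixed complex neighbourhood of each real $t$, uniformly as $\mathbf z\to\mathbf E$. For real $t$ it converges to the positive number $e^{\Lambda(t;\mathbf E)}$. Vitali's theorem gives analyticity of the limit and convergence of all derivatives. Since $\Lambda$ is finite and differentiable on $\mathbb R^m$, the Gärtner–Ellis theorem [21] gives the large deviation principle. This proves Theorem 2.

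*C. The covariance.*— Extend the notation to the lower half-plane by $\phi_{\bar z}(b)=\overline{\phi_z(b^*)}$ and $\Xi(\bar z)=\overline{\Xi(z)}$. In the stationary state, the boundary terms in (24) are bounded in $L^2$. Therefore

$$
C_\pm(z,w)=2T\,\mathbb E\big[\nabla\phi_z(Z_z)\cdot\nabla\phi_w(Z_w)\big],
$$

which is holomorphic in $z$ and $w$. The generator applied to $\phi_z(Z_z)\phi_w(Z_w)$ has zero stationary mean. Thus $C_\pm(z,w)=G(z,w)+G(w,z)$, where

$$
G(z,w)=\mathbb E\big[\phi_z(Z_z)\,\big(\operatorname{Tr}Z_w-\Xi(w)\big)\big].
$$

We evaluate $G$ as a normalized average $\langle\cdot\rangle$ with the product weight in $(a,b)$. For $\operatorname{Im}w>0$ we use (22), and for $w=\bar z$ we use (9). In both cases, (23) gives

$$
\operatorname{Tr}Z_2-\Xi(w)=\mathcal L_w^b\big[\ell-\phi_w(b)\big]-\mathcal L_z^a\,\ell .
$$

Multiply by $\phi_z(a)$ and integrate by parts. The first term drops out because $\nabla_b\phi_z(a)=0$. The operator $\mathcal L_z^a$ is symmetric, so

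$$
G(z,w)=-\langle\ell\,\mathcal L_z^a\phi_z\rangle=\big\langle\ell\,(\operatorname{Tr}a-\Xi(z))\big\rangle .
$$

For $\operatorname{Im}w>0$ this equals $-T\partial_zF_+$. Adding the term with $z$ and $w$ exchanged proves (18) in that case.

For $w=\bar z$, the function $\ell=\log\det H$ is real and $G(\bar z,z)=\overline{G(z,\bar z)}$. Given $H$, the matrix $M$ is centred. Hence

$$
C_-(z,\bar z)=\operatorname{Cov}_{\pi_z}(\log\det H,\operatorname{Tr}H)=-T\,\partial_EF_- .
$$

Both sides of (18) are holomorphic for $\operatorname{Im}z>0>\operatorname{Im}w$ (see Sec. III for $F_-$). They agree on $w=\bar z$, and therefore everywhere.

Put $t=s/\sqrt L$ in (14) and use $\partial_{t_j}\Lambda(0;\mathbf E)=\nu(E_j)$. The moment generating functions of the centred, rescaled counts converge to that of a Gaussian vector, whose covariance is the Hessian of $\Lambda$ at zero.

At complex energies, the same argument with (26) identifies the Hessian with the limiting covariance of the phases (3). Its entries are therefore

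$$
\frac1{2\pi^2}\operatorname{Re}\big[C_-(z_i,\bar z_j)-C_+(z_i,z_j)\big].
$$

Theorem 2(iii) and the boundary behaviour established in Sec. III allow us to let the energies become real. This gives (19) and proves Theorem 3.

## Supplemental Material

### I. The Riccati flow and matrix oscillation

The Schrödinger equation is understood pathwise. The pair $(Y,Y'-BY)$ solves a linear system with continuous coefficients and depends continuously on $B$. Every matrix or vector solution obeys

$$
\partial_x\operatorname{Im}(Y^*Y')=-\operatorname{Im}z\;Y^*Y . \tag{S1}
$$

If $Y(0)=I$, $Y'(0)\in\mathbb D$ and $\operatorname{Im}z\ge0$, then $\operatorname{Im}(Y^*Y')$ stays negative definite. So $Y$ stays invertible and $Z$ stays in $\mathbb D$.

*Loss of memory.*— Let $\operatorname{Im}z>0$. Almost surely, there are infinitely many intervals $[-n,-n+1]$ on which $\|B(x)-B(-n)\|\le1$. On each of them, every solution satisfies

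$$
|\psi(-n)|^2+|\psi'(-n)|^2\le C\int_{-n}^{-n+1}|\psi|^2 .
$$

For a solution in $L^2(-\infty,0)$, Eq. (S1) then gives $-\operatorname{Im}\psi^*\psi'(0)=\operatorname{Im}z\int_{-\infty}^0|\psi|^2$. In particular, such a solution is determined by $\psi(0)$.

Start the flow at $x=-L$ from any point of $\mathbb D$. By (S1), the corresponding solutions obey

$$
\operatorname{Im}z\int_{-L}^0|\psi|^2\le-\operatorname{Im}\psi^*\psi'(0).
$$

As $L\to\infty$, every Grassmannian limit point of their planes of Cauchy data at $0$ therefore consists of $L^2$ solutions. By dimension, it is the whole space of such solutions, and this space is the graph of a matrix $Z_z(0)\in\mathbb D$. So the flow converges to $Z_z(0)$, whatever the initial values. This gives uniqueness of the stationary law, also jointly at several energies. Vitali's theorem, applied after a Cayley transform, shows that $Z_z$ is holomorphic in $z$.

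*Phase and level count.*— Let $Y_{\rm D}$ and $Y_{\rm N}$ have Cauchy data $(0,I)$ and $(I,0)$. For $\operatorname{Im}z>0$ and $L>0$, Eq. (S1) shows that $Y_{\rm D}(L)$ is invertible. It also shows that $K_L=Y_{\rm D}(L)^{-1}Y_{\rm N}(L)$ has negative imaginary part. Since $Y(L)=Y_{\rm D}(L)[K_L+Z(0)]$,

$$
\int_0^L\operatorname{Tr}Z\,dx=\log\det Y_{\rm D}(L)+\operatorname{Tr}\log[K_L+Z(0)] . \tag{S2}
$$

The branch of the first logarithm is continuous and becomes real as $L\to0$. The last term has imaginary part in $(-N\pi,0)$. Changing $Z(0)$ therefore changes $\Theta_L$ by at most $N$, and by continuity this also holds for real $z$.

The zeros of $z\mapsto\det Y_{\rm D}(L)$ are the Dirichlet eigenvalues, with multiplicity. Below the spectrum, the chosen branch is real, by domain monotonicity. Passing above each eigenvalue lowers its imaginary part by $\pi$. Hence $0\le\Theta_L(E)-\mathcal N_L(E)\le N$ off the spectrum, and on the spectrum by left continuity.

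### II. The matrix contour

For $c\ge1$, put

$$
\gamma(r)=e^{i\pi/6}\big(r-iq(r)\big),\qquad q(r)=\frac{\sqrt{1+r^2}+2c}{\sqrt3},\qquad \mathcal C=\{\gamma(X):X\in\mathcal V\}.
$$

Then $\operatorname{Im}\gamma<-c$, and $\operatorname{Re}\gamma^3=q(3r^2-q^2)$ grows as a positive multiple of $|r|^3$. The map $X\mapsto\gamma(X)$ is smooth, with bounded derivative. Thus $\mathcal Z$ is entire, and Stokes' theorem applies to all our integrands with no contribution from infinity. In particular, the integrals do not change when $c$ is increased.

To see that $\mathcal Z\not\equiv0$, multiply $\sqrt{1+r^2}$ by a parameter and lower it from $1$ to $0$. The integrand retains uniform Gaussian decay, so $\mathcal Z$ is unchanged. The final contour is an affine image of $\mathcal V$. For $S\in ie^{-i\pi/6}\mathcal V$, the integral is then a nonvanishing factor times the Fourier transform of a nonzero integrable function.

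### III. Continuation to real energies and small level separations

*Continuation.*— Write $\mathcal I=\mathcal I_0$ and $\mathcal J=\partial_s\mathcal I_s|_{s=0}$, so that $F_-=\mathcal J/\mathcal I$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For an angle $\varphi$, substitute in (17)

$$
h_i=h(r_i),\qquad h(r)=r\,e^{2i\varphi\chi(r)},\qquad 0<r_1<\dots<r_N,
$$

following all branches continuously from $\varphi=0$.

The function $h$ is Lipschitz and $|h(r)|=r$. Hence $|h(r)+h(r')|\ge\delta\,(r+r')$ for some $\delta>0$. Also, $\Omega_A$ is entire and of exponential type. The integrals are therefore holomorphic for $E\in\mathbb C$ and $|\arg\eta-\varphi|<\pi/4$.

Different angles give the same value on overlaps, by Stokes' theorem. The faces $h_i=h_{i+1}$ contribute nothing, since a holomorphic top form vanishes on a complex hyperplane.

For real $E$ and $\eta>0$, Eqs. (8) and (9), together with $\mathbb E\operatorname{Tr}Z_u=\Xi(u)$, give

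$$
-T\partial_E\log\mathcal I=2\operatorname{Re}\Xi(E+i\eta),\qquad -T\partial_\eta\log\mathcal I=-2\operatorname{Im}\Xi(E+i\eta).
$$

Integrating and continuing analytically, we obtain the factorization proposed in [5]:

$$
\mathcal I=\mathrm{const}\cdot\mathcal Z(A-z)\,\overline{\mathcal Z(A-\bar w)},\qquad \mathrm{const}>0 . \tag{S3}
$$

By Proposition 1, $\mathcal I\ne0$ for $\operatorname{Im}z\ge0\ge\operatorname{Im}w$. So $F_-$ is holomorphic near every such pair with $z\ne w$.

*Expansion at $\eta=0$.*— We claim that, uniformly for $|\arg\eta|\le\pi/2$ and for $E$ in compact subsets of $\mathbb C$,

$$
\mathcal I=I_0+I_1\eta+O(\eta^2),\qquad \mathcal J=J_0+J_1\eta+2I_1\,\eta\log\eta+O(\eta^2), \tag{S4}
$$

with coefficients entire in $E$. It suffices to prove this for fixed $\varphi$ and $|\arg\eta-\varphi|\le\pi/6$. Finitely many overlapping sectors of this form cover the range, and the coefficients agree on overlaps.

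Symmetrize in the $r_i$. Apart from the factors $r_i^{-1/2}e^{-\eta^2/(Th(r_i))}$ and the logarithms, the integrand is a smooth, rapidly decreasing function times the pair factors. Each pair factor is $O((r_i+r_j)^{\beta/2})$. It is locally Lipschitz, with first derivatives $O((r_i+r_j)^{\beta/2-1})$.

Write $e^{-\eta^2/(Th(r))}=1+g(r)$, where $|g(r)|\le C\min(1,|\eta|^2/r)$, and expand the product over $i$. The terms without $g$ give $I_0$ and $J_0$.

Since $\beta\ge1$, a term with at least two factors $g$ is bounded by

$$
C\iint|g(r)g(r')|\,\frac{\sqrt r+\sqrt{r'}}{\sqrt{rr'}}\,(1+|\log r|+|\log r'|)\,e^{-r-r'}dr\,dr'=O(|\eta|^3\log^2|\eta|).
$$

The terms with exactly one factor $g$ contribute, to $\mathcal I$ and $\mathcal J$ respectively,

$$
\int_0^\infty g(r)\,f_0(r)\,\frac{dr}{\sqrt r},\qquad \int_0^\infty g(r)\,[f_0(r)\log r+f_1(r)]\,\frac{dr}{\sqrt r}.
$$

Here $f_0$ and $f_1$ are integrals over the other $N-1$ variables. They are independent of $\eta$ and decrease rapidly. For $r\le1$, the bound on the derivatives of the pair factors gives

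$$
|f_k'(r)|\le C+C\int_0^1\frac{1+|\log r'|}{\sqrt{r'(r+r')}}\,dr'\le C'(1+\log^2r).
$$

Thus $f_k(r)-f_k(0)=O(r^{3/4})$. Replacing $f_k$ by $f_k(0)\mathbf 1_{r\le1}$ therefore costs $O(\eta^2)$.

On $[0,1]$ we have $g=e^{-\varepsilon/r}-1$, where $\varepsilon=\eta^2e^{-2i\varphi}/T$ has positive real part. Extending this integrand to $[0,\infty)$ again costs $O(\eta^2)$. Finally,

$$
\int_0^\infty(e^{-\varepsilon/r}-1)\,r^{s-1/2}\,dr=\varepsilon^{s+1/2}\int_0^\infty(e^{-1/r}-1)\,r^{s-1/2}\,dr,\qquad|s|<\tfrac12 .
$$

The value and the $s$-derivative of this identity at $s=0$ give (S4).

Cauchy's estimates allow us to differentiate (S4) in $E$. In particular, $F_-$ and $\partial_EF_-$ are continuous at $\eta=0$, as used in End Matter C.

*Proof of the Corollary.*— For real $E$, Eq. (S3) gives $I_1/I_0=-\alpha$, where $\alpha=2\pi\nu(E)/T$. Dividing the two expansions in (S4), we get

$$
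F_-=l_0(E)+l_1(E)\,\eta-2(\alpha\eta+\alpha^2\eta^2)\log\eta+O(\eta^2).
$$

The functions $l_0$ and $l_1$ are analytic. They are real for real $E$, because $F_-$ is real when $\eta>0$. Applying $-T\partial_E$ gives

$$
C_-=-Tl_0'-Tl_1'\,\eta+\Big(4\pi\rho\,\eta+\frac{16\pi^2\nu\rho}{T}\,\eta^2\Big)\log\eta+O(\eta^2).
$$

For $E_{1,2}=E\pm\omega/2$, we have $\eta=-i\omega/2$ and $\log\eta=\log(\omega/2)-i\pi/2$. Hence

$$
\operatorname{Re}C_-(E_1,E_2)=-Tl_0'(E)-\pi^2\rho\,\omega+\frac{4\pi^2\nu\rho}{T}\,\omega^2\log\frac1\omega+O(\omega^2).
$$

By Theorem 3, the left side of (20) equals $\Sigma(E_1,E_1)+\Sigma(E_2,E_2)-2\Sigma(E_1,E_2)$, where $\Sigma=\operatorname{Re}(C_--C_+)/2\pi^2$. The analytic function $l_0'$ and the symmetric analytic function $C_+$ contribute $O(\omega^2)$ to this combination. The remaining two terms give (20). ∎
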